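# When ℓ₀-sampling is optimal: tight space bounds for range counting in dynamic sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The fraction of a dynamic set that lies in a query range can be estimated to within ε from $O(\epsilon^{-2})$ $\ell_0$-samples. We prove that, for halfplanes on a $U\times U$ grid, no summary improves on this method by more than a constant factor. For success probability 2/3, fixed $\gamma>0$ and $U^{-1/2+\gamma}\le\epsilon\le1/256$, the space complexity is $\Theta(\epsilon^{-2}\log^2U)$ bits. Without deletions, $\epsilon^{-4/3}$ suffices up to logarithmic factors. The lower bound extends to every range space of polynomially small generalized discrepancy, for ε polynomially larger than that discrepancy. Conversely, if the discrepancy on $n$ items is at least $n^{-o(1)}$, sampling can be beaten at every polynomially small ε. The same method shows that $k$ independent $\ell_0$-samples cost $(\frac12+o(1))k\ln n\log_2n$ bits, when $k\to\infty$, $k=n^{o(1)}$, the error vanishes slowly and randomness is free.

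**Keywords** Sampling · Range counting · ε-approximations · Dynamic streams · Lower bounds

## 1 Introduction

A uniform sample can be used to answer queries that were not known when it was drawn. If items are deleted as well as inserted, such a sample is supplied by an $\ell_0$-sampler. Cormode and Firmani [6] showed that the known samplers share one design, and ended by asking whether further engineering, or a different approach, could reduce their space.

For the samplers themselves, the order of magnitude has since been settled [10, 12]. However, a sample is usually a means to an end. One of the original applications, due to Frahling, Indyk and Sohler [7], is to estimate how many points of a dynamic set lie in a geometric range. An algorithm for this task never has to name a point, so lower bounds for sampling do not apply to it.

There is good reason to expect a better method. For halfplanes, a random sample needs about $\epsilon^{-2}$ points to reach accuracy ε, while $O(\epsilon^{-4/3})$ well-chosen points suffice [16]. Up to logarithmic factors, the smaller size can be maintained under insertions and merges [1, 17]. The question is whether it can also be maintained under deletions.

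We show that it cannot. On the $U\times U$ grid, every algorithm with success probability 2/3 needs

$$\Omega\big(\epsilon^{-2}\log^2(\epsilon^2U)\big)$$

bits, provided that $\epsilon\le1/256$ and $\epsilon^2U$ exceeds a constant. For $\epsilon\ge U^{-1/2+\gamma}$ this matches $\ell_0$-sampling in the power of ε and in both logarithms. The hard streams insert a set of distinct points and then delete some of them.

The proof applies to arbitrary range spaces, and it explains why the two costs agree. Call an item *exposed* if the summary gives strong evidence that it escaped deletion. A small summary can expose only a few items, on average over the possible scales of the surviving set. If the ranges have small discrepancy, the unexposed items contribute almost nothing to an answer. An accurate summary must therefore expose about $\epsilon^{-2}$ items at each of logarithmically many scales, just as a collection of $\ell_0$-samplers does.

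**Outline** Section 1.1 defines the problems. Section 2 proves the main result and compares it with earlier work. Section 3 determines the leading constant in the cost of a large sample, and shows that the discrepancy hypothesis cannot be dropped.

### 1.1 The sampling and counting problems

A stream inserts and deletes items of $[n]$, with at most one copy of an item present at any time. The *live set* $L$ consists of the items present at the end. An algorithm has $S$ bits of memory, and a read-only random string ω that is not charged to its space. We write $\log$ for $\log_2$.

**Definition 1** ($k$-Sampler) A *$k$-sampler with error δ* returns, whenever $L\ne\emptyset$, a sequence whose distribution is within total variation distance δ of $k$ independent uniform elements of $L$.

**Definition 2** (ε-Counting) Let $\mathcal R$ be a family of subsets of $[n]$, called ranges. An algorithm solves *ε-counting for $\mathcal R$* if, for every stream and every $R\in\mathcal R$ named after the stream, it returns $|L\cap R|\pm\epsilon|L|$ with probability at least 2/3.

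Our lower bounds use only streams that insert a set $A$ in increasing order and then delete a subset of $A$. Only the memory between the two phases is charged, so they are also one-way communication bounds.

For $h\in\mathbb R^n$, write $h(R)=\sum_{x\in R}h_x$. The difficulty of counting depends on whether the ranges can detect a change in the data that no fixed linear test detects.

**Definition 3** (Hidden perturbation) A *β-hidden perturbation* for $\mathcal R$ is a random pair $(R,h)$, with $R\in\mathcal R$ and $\|h\|_1\le1$, such that

$$\mathbf E[h(R)]\ge\tfrac14\qquad\text{and}\qquad \mathbf E\,|\langle h,f\rangle|\le\beta\quad\text{for every fixed }f\in[-1,1]^n. \tag{1}$$

The *generalized discrepancy* $\beta(\mathcal R)$ is the infimum of such β, or 1 if there is none.

This is the usual dual witness of the generalized discrepancy method in communication complexity (see [15]), written one range at a time.

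## 2 The exposure process

We test an arbitrary algorithm on a random stream, built in three steps. The parameters are a nonnegative vector $w\in\mathbb R^n$ and a scale $\lambda>0$.

1. INSERTION. Insert a uniformly random set $A\subseteq[n]$. Let $M$ be the resulting memory state.
2. MARKING. Give each item $x$ an independent Poisson number of marks, with mean $\lambda w_x$. Let $Y$ be the set of unmarked items of $A$.
3. DELETION. Delete $Y$. In Sect. 2.3, a few more items, chosen according to the query, will be spared.

We call $V=(M,Y)$ the *view*. Before analyzing it, we describe the sampler against which our lower bounds are measured.

### 2.1 ℓ₀-sampling with finely spaced levels

The following is an instance of the framework of [6], with independent levels and 1-sparse recovery. We need to keep track of its leading constant.

**Lemma 1** (Cost of $k$ samples) *For $n\ge4$ and $1\le k\le n$, there is a linear sketch that is a $k$-sampler with error $O(k^{-1/3})$ and uses*

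$$\tfrac12(k+k^{2/3})\ln n\log n+O\big(k\log n\,\log(k\log n)\big)=O(k\log^2n)\ \text{ bits.}$$

*Proof* Put $c=k+k^{2/3}$, $J=\lceil c\ln(nk)\rceil$ and $T=k(J+1)$. For $0\le j\le J$, let $S_j$ contain each item with probability $p_j=e^{-j/c}$, all choices being independent. Level $j$ stores two values:

- the sum, modulo $\lceil Tnp_j\rceil$, of the ranks within $S_j$ of the items of $L\cap S_j$;
- the XOR of independent random $\lceil\log T\rceil$-bit labels of these items.

The first value proposes an item, which is accepted if its label equals the second. We return the items from the first $k$ accepting levels.

By Markov's inequality, $|S_j|\le Tnp_j$ for all $j$, except with probability $1/k$. In that case every level with $|L\cap S_j|=1$ is decoded correctly. The probability that any other level accepts is at most $(J+1)/T=1/k$. Conditioned on which levels are singletons, their items are independent and uniform in $L$.

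Let $N=|L|$. The levels are singletons independently, with probabilities $u(j/c)$, where $u(s)=Ne^{-s}(1-e^{-s})^{N-1}$. Since $u$ is unimodal and at most 1, the expected number of singletons is at least

$$c\int_0^{J/c}u(s)\,ds-2=c(1-e^{-J/c})^N-2\ge c-4 .$$

The variance is at most the mean. By Chebyshev's inequality, there are fewer than $k$ singletons with probability $O(k^{-1/3})$. Finally, the space is $\sum_j\max\{0,\log(np_j)\}+O(J\log T)$, and the sum is at most $\log n+\frac c2\ln n\log n$. □

Together with a counter for $|L|$, this solves ε-counting for any $\mathcal R$ in $O(\epsilon^{-2}\log^2n)$ bits. (If more than $n$ samples are called for, store $L$ itself.) The samplers of [10] give the same order without free randomness.

### 2.2 Analysis of an arbitrary summary

Fix ω, so that $M$ is a function of $A$ with at most $2^S$ values. Items with $w_x=0$ are never marked, and are omitted from the sums below. We write $y+x$ and $y-x$ for adding and removing an item, and $P$ for the distribution of the view at scale λ.

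As λ grows, the view is a finite Markov chain in which each $x\in Y$ leaves $Y$ at rate $w_x$. Its support is the same for all $\lambda>0$ and is closed under these moves. For a view $(m,y)$ and $x\in y$, we may therefore define

$$\iota_x(m,y)=\ln\frac{P(m\mid y)}{P(m\mid y-x)} .$$

This measures how much less likely the memory state becomes when $x$ is omitted from the deletions. Given $K\ge e$, call $x\in y$ *exposed* if $\iota_x>\ln K$. Let $Y^+$ be the exposed items of $Y$, let $Y^-=Y\setminus Y^+$, and put

$$\rho(\lambda,K)=\lambda\sum_xw_x\,\mathbf{Pr}[x\in Y^+].$$

**Lemma 2** (Exposure budget) *For any interval $I\subset(0,\infty)$ and any continuous choice of $K(\lambda)\ge e$,*

$$\int_I\rho\big(\lambda,K(\lambda)\big)\,\big(\ln K(\lambda)-1\big)\,\frac{d\lambda}{\lambda}\le S\ln2 .$$

*Proof* The conditional entropy $H(\lambda)=-\sum_{m,y}P(m,y)\ln P(m\mid y)$ lies in $[0,S\ln2]$. When we differentiate it, the derivative of the logarithm contributes nothing, because $\sum_mP(m\mid y)=1$. The transition rates of the chain then give

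$$H'(\lambda)=\sum_xw_x\,\mathbf E\big[\mathbf 1_{x\in Y}\,\iota_x\big].$$

For each $y\ni x$ we have $\mathbf E[e^{-\iota_x}\mid Y=y]\le\sum_mP(m\mid y-x)=1$. Hence

$$H'(\lambda)\ge\sum_xw_x\,\mathbf E\big[\mathbf 1_{x\in Y}\,(\iota_x+e^{-\iota_x}-1)\big].$$

The expression in parentheses is nonnegative, and is at least $\ln K-1$ if $x$ is exposed. So $H'(\lambda)\ge\rho(\lambda,K)(\ln K-1)/\lambda$. In particular $H$ is nondecreasing, and integrating over $I$ proves the claim. □

The next lemma expresses the effect of sparing an unexposed item as a bounded reweighting of the view. The weights do not depend on what is later computed from the view.

**Lemma 3** (Sparing an unexposed item) *For each $x$ there is a function $F_x$ from views to $[0,K]$ such that, for every real function Φ,*

$$\mathbf E\big[\mathbf 1_{x\in Y^-}\,\Phi(M,Y-x)\big]=\mathbf E\big[F_x(V)\,\Phi(V)\big].$$

*Proof* If $x\notin y$ and $(m,y+x)$ is a view in which $x$ is unexposed, set

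$$F_x(m,y)=\frac{P(m,y+x)}{P(m,y)}=e^{\iota_x(m,y+x)}\,\frac{P(y+x)}{P(y)} .$$

Otherwise set $F_x(m,y)=0$. The identity follows by summing over $(m,y)$. Items belong to $Y$ independently, each with probability at most 1/2. Thus $P(y+x)\le P(y)$, and $F_x\le K$. □

### 2.3 Hidden perturbations

We first construct a hidden perturbation for halfplanes. We then show that a summary which exposes few items barely responds to a hidden perturbation, whereas a counting algorithm must respond.

#### 2.3.1 A perturbation for halfplanes

The perturbation adds weight just above a random line and removes weight just below it.

**Lemma 4** (Discrepancy of halfplanes) *For $U\ge2$, halfplanes on $[U]^2$ have a $(3/\sqrt U)$-hidden perturbation.*

*Proof* Let $a=\lfloor U/2\rfloor$, and use only the points $p=(p_1,p_2)\in[a]\times[2a]$. Choose $s\in[0,1]$ and $z\in[\frac12,a+\frac12)$ uniformly and independently. Let ν equal $1$ on $[0,\frac12]$, $-1$ on $(-\frac12,0)$ and $0$ elsewhere. Define

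$$R=\{p:p_2\ge sp_1+z\},\qquad g_p(s,z)=\nu(p_2-sp_1-z),\qquad h_p=g_p/a .$$

Each of the $a$ columns has exactly one point with $g_p\neq0$, and its sign is positive with probability 1/2. The positive points are in $R$ and the negative ones are not. So $\|h\|_1=1$ and $\mathbf E[h(R)]=1/2$.

We claim that the $g_p$ are orthonormal in $L^2([0,1]\times\mathbb R)$. Let $\psi(v)=\int\nu(u)\nu(u+v)\,du$. This function is even, vanishes for $|v|\ge1$, and satisfies $\psi(0)=1$ and $\int\psi=(\int\nu)^2=0$. Its integral between any two integers is therefore zero. For $p-p'=(d_1,d_2)$,

$$\langle g_p,g_{p'}\rangle=\int_0^1\psi(d_2-sd_1)\,ds .$$

If $d_1\ne0$, this is a multiple of an integral of ψ between two integers. If $d_1=0$, it equals $\psi(d_2)$. This proves the claim.

Consequently, for every $f$ with entries in $[-1,1]$,

$$\mathbf E\langle h,f\rangle^2\le\frac1{a^3}\Big\|\sum_pf_pg_p\Big\|_{L^2}^2\le\frac{2a^2}{a^3}\le\frac6U ,$$

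and the Cauchy–Schwarz inequality gives (1). □

#### 2.3.2 Sensitivity of a summary

Take any β-hidden perturbation, and put $b=25\beta$. Averaging (1) over sign vectors $f$ and applying Khintchine's inequality gives $\mathbf E\|h\|_2\le\sqrt3\,\beta$. Since $h(R)\le1$, we also have $\mathbf{Pr}[h(R)\ge\frac18]\ge\frac17$. So the event that $h(R)\ge\frac18$ and $\|h\|_2\le b$ has probability at least $\frac17-\frac{\sqrt3}{25}>\frac1{14}$. After conditioning on it, we may assume that

$$h(R)\ge\tfrac18,\qquad\|h\|_2\le b,\qquad\mathbf E|\langle h,f\rangle|\le b\|f\|_\infty\quad\text{for every fixed }f. \tag{2}$$

Run the exposure process with $w_x=\mathbf E|h_x|$, so that $\|w\|_1\le1$ and $\|w\|_2\le b$. Draw $(R,h)$ independently of $A$ and the marks. For a *bias* $t\in[-\frac12,\frac12]$, give each item $x$ an independent Poisson number $N_x$ of *extra marks*, with mean

$$\mu_x=\lambda(|h_x|+th_x).$$

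We delete only $Z=\{x\in Y:N_x=0\}$. Exposure is still defined through $V=(M,Y)$, and so is independent of $(R,h)$ and of $t$.

**Lemma 5** (Sensitivity to the bias) *Fix ω. For any test $\varphi(R,h,M,Z)\in[0,1]$, the function $\alpha(t)=\mathbf E[\varphi]$ satisfies*

$$|\alpha'(t)|\le\lambda Kb+\sqrt{\rho(\lambda,K)/2}.$$

*Proof* Let $\Phi(m,y)$ be the mean of φ over the extra marks when the view is $(m,y)$. It also depends on $R$, $h$ and $t$. For a Poisson variable $N$ with mean μ and a bounded function $u$,

$$\frac{d}{d\mu}\mathbf E[u(N)]=\mathbf E[u(N+1)-u(N)]=\frac{\mathrm{Cov}(u(N),N)}{\mu}. \tag{3}$$

Adding an extra mark to $x$ has the same effect on $Z$ as removing $x$ from $Y$. Therefore

$$\alpha'(t)=\lambda\,\mathbf E\sum_{x\in Y}h_x\big(\Phi(M,Y-x)-\Phi(M,Y)\big).$$

We split this sum between $Y^-$ and $Y^+$.

*Unexposed items.* Let $f_x(V)=F_x(V)-\mathbf 1_{x\in Y^-}$, so that $\|f(V)\|_\infty\le K$. Applying Lemma 3 for each fixed $(R,h)$, we find that these items contribute exactly

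$$\lambda\,\mathbf E\big[\Phi(V)\,\langle h,f(V)\rangle\big].$$

We have $0\le\Phi\le1$, and $f(V)$ is independent of $h$. By (2), the contribution is at most $\lambda Kb$ in absolute value.

*Exposed items.* Condition on $V$, $R$ and $h$. By the covariance form of (3), these items contribute

$$\mathrm{Cov}\Big(\varphi,\ \sum_{x\in Y^+,\ h_x\ne0}\frac{\lambda h_x}{\mu_x}N_x\Big).$$

The variance of φ is at most 1/4. The $N_x$ are independent and $\mu_x\ge\lambda|h_x|/2$, so the sum has variance at most $2\lambda\sum_{x\in Y^+}|h_x|$. The covariance is therefore at most $\big(\frac\lambda2\sum_{x\in Y^+}|h_x|\big)^{1/2}$ in absolute value. Since $Y^+$ is independent of $h$ and $\mathbf E|h_x|=w_x$, Jensen's inequality bounds the mean of this quantity by $\sqrt{\rho/2}$. □

#### 2.3.3 Counting detects the bias

We now let ω be random again, and write $\bar\rho$ for the mean of ρ over ω. By averaging, Lemma 2 also holds for $\bar\rho$.

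**Lemma 6** (Exposure forced by counting) *Suppose that the algorithm solves ε-counting for $\mathcal R$, with $\epsilon\le1/256$. If $100\epsilon^{-2}\le\lambda\le1/(48b^2)$, then*

$$\lambda Kb+\sqrt{\bar\rho(\lambda,K)/2}\ \ge\ \frac1{1024\,\epsilon}.$$

*Proof* Condition on $(R,h)$. Items belong to $L=A\setminus Z$ independently, with probabilities $\frac12(1-e^{-\lambda w_x-\mu_x})$. Hence $|L|$ and $|L\cap R|$ have mean and variance at most $5\lambda/4$. Let $G(t)=\mathbf E|L\cap R|$. Using $1-e^{-v}\le v$ and (2),

$$G'(t)=\frac\lambda2\sum_{x\in R}h_xe^{-\lambda w_x-\mu_x}\ge\frac\lambda2\Big(\frac18-\lambda\sum_x|h_x|(w_x+2|h_x|)\Big)\ge\frac\lambda2\Big(\frac18-3\lambda b^2\Big)\ge\frac\lambda{32}.$$

Put $\tau=128\epsilon\le\frac12$. Then $G(\tau)\ge G(0)+4\epsilon\lambda$ and $G(-\tau)\le G(0)-4\epsilon\lambda$.

By Chebyshev's inequality, each of the events $\big||L\cap R|-G(t)\big|>\epsilon\lambda$ and $|L|>2\lambda$ has probability at most 1/80. So the algorithm's answer to $R$ lies within $3\epsilon\lambda$ of $G(t)$ with probability at least $\frac23-\frac1{40}$.

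Let φ indicate that the answer exceeds $G(0)$. For fixed ω, this is a function of $(R,h,M,Z)$. We have shown that

$$\mathbf E_\omega[\alpha(\tau)-\alpha(-\tau)]\ge\tfrac13-\tfrac1{20}>\tfrac14 .$$

By Lemma 5 and Jensen's inequality, the left side is at most $2\tau\big(\lambda Kb+\sqrt{\bar\rho/2}\big)$. □

### 2.4 Main result

Lemma 6 applies over a long interval of scales, and Lemma 2 charges all of them to the same memory state.

**Theorem 1** *There are absolute constants $c,C>0$ such that the following holds. If $\mathcal R$ has a β-hidden perturbation and $C\beta\le\epsilon\le1/256$, then every algorithm for ε-counting for $\mathcal R$ uses at least*

$$c\,\epsilon^{-2}\log^2(\epsilon/\beta)$$

*bits. This holds even for streams that insert a set and then delete a subset of it.*

*Proof* Let $K=(\epsilon/\beta)^{1/3}$ and $I=[100\epsilon^{-2},K\epsilon^{-2}]$. For $\lambda\in I$,

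$$\lambda b^2\le\frac{625}{K^5}\qquad\text{and}\qquad\lambda Kb\le\frac{25}{K\epsilon}.$$

If $C$ is large enough, these are at most $1/48$ and $1/(2048\epsilon)$ respectively. Lemma 6 then gives $\bar\rho(\lambda,K)\ge2(2048\epsilon)^{-2}$ throughout $I$. By Lemma 2,

$$S\ln2\ge2(2048\epsilon)^{-2}(\ln K-1)\ln(K/100),$$

which is the claimed bound. □

An *ε-approximation* of $L$ is a multiset of live items whose fraction in every range is within ε of the fraction of $L$ in that range.

**Corollary 1** *Fix $\gamma>0$. Let $U$ be sufficiently large and $U^{-1/2+\gamma}\le\epsilon\le1/256$. For halfplanes on $[U]^2$, both ε-counting and producing an ε-approximation with probability 2/3 have space complexity*

$$\Theta(\epsilon^{-2}\log^2U)\ \text{ bits,}$$

*and $\ell_0$-sampling attains it. The same holds for disks, for triangles, and for halfspaces on $[U]^d$ with fixed $d\ge2$.*

*Proof* Theorem 1 and Lemma 4 give the lower bound for counting. An ε-approximation and an $O(\log U)$-bit counter for $|L|$ together solve ε-counting, so the bound transfers. On a planar grid, each of the other families realizes every subset cut off by a halfplane.

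All these families have constant VC-dimension. Hence $O(\epsilon^{-2})$ independent uniform samples form an ε-approximation with probability 9/10 [13], and Lemma 1 gives the upper bounds. □

Theorem 1 is not confined to geometry. If $\mathcal R$ shatters $d$ items, give them independent weights $\pm1/d$ and let $R$ select the positive ones. This is a $d^{-1/2}$-hidden perturbation. For example, the cuts of the complete graph on $v$ vertices shatter the edges of a star. So estimating a query cut of a dynamic simple graph, to within ε times its number of edges, takes $\Theta(\epsilon^{-2}\log^2v)$ bits for $v^{-1/2+\gamma}\le\epsilon\le1/256$.

### 2.5 Comparison with previous results

#### 2.5.1 Lower bounds for sampling

Jowhari, Sağlam and Tardos [10] proved that one sample needs $\Omega(\log^2n)$ bits. Kapralov et al. [12] obtained the tight order for $k$ samples and for small failure probability. Our use of nested random deletions follows [12]. Their decoder collects the items that the sampler returns, and a counting algorithm returns none.

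Yu [18] proved a sampling-type bound for a decision problem, in which all live items lie on one side of a given partition. There the partition is arbitrary. Theorem 1 covers families of constant VC-dimension, and gives the factor $\epsilon^{-2}$.

#### 2.5.2 Range counting and estimation

The sampling approach to Corollary 1 is that of [7]. We know of no earlier lower bound for halfplane counting with an exponent of $1/\epsilon$ above the static value 4/3.

Gopalan et al. [8] prove one-way bounds of order $\epsilon^{-2}\log(1/\mathrm{disc})$ for estimating averages, where disc is discrepancy under *product* distributions. Their problem has no deletions, so for halfplanes it is subject to the $\epsilon^{-4/3}$ upper bound. Definition 3 allows the perturbed items to depend on the query, as they do in Lemma 4. Bulánek et al. [4] derive algorithms for streams with deletions from factorizations of the query matrix, and prove lower bounds for quantiles.

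The general reduction from streaming algorithms to linear sketches [14] is unavailable in our setting, since it fails for streams with 0/1 multiplicities [11].

#### 2.5.3 Ingredients of the proof

Integrating the derivative of a conditional entropy, as in Lemma 2, is the idea behind the area theorem of coding theory [3]. Identity (3) is the Poisson form of the Margulis–Russo formula. Polynomially small discrepancy for halfplane-type matrices was shown by Hatami, Hosseini and Lovett [9], and extended in [2]. Lemma 4 is a short proof of the form we need, in the spirit of [5]. The new step is the separation of exposed and unexposed items in Lemmas 3 and 5, which allows the entropy bound and the discrepancy bound to be combined.

## 3 Exact costs and limits of sampling

### 3.1 The space needed for a large sample

Applied to a sampler, the exposure budget is tight even in its leading constant.

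**Theorem 2** *Let $n\to\infty$ and $k=n^{o(1)}$. Every $k$-sampler with error $o(1)$ uses at least $(\frac12-o(1))k\ln n\log n$ bits. If also $k\to\infty$, a linear sketch with free randomness achieves error $O(k^{-1/3})$ in $(\frac12+o(1))k\ln n\log n$ bits.*

*Proof* The upper bound is Lemma 1. For the lower bound, run the exposure process with $w_x=1/n$ and no extra marks, so that $L=A\setminus Y$. Put $\ell=\ln n$, and take

$$k\ell\le\lambda\le n/\ell^2,\qquad K(\lambda)=n/(\lambda\ell).$$

All $o(1)$ terms below are uniform in λ.

Let $Q(M,Y)$ be the set of returned items, which has size at most $k$. With probability $1-o(1)$ we have $|L|\ge\lambda/4\ge k\ell/4$. In that case $k$ uniform samples contain $o(k)$ repetitions on average. Therefore $\mathbf E|Q\cap L|\ge(1-o(1))k$.

The odds that an item is marked are $e^{\lambda/n}-1$, and $M$ does not depend on the marks. So

$$\mathbf E|Q\cap L|=(e^{\lambda/n}-1)\sum_x\mathbf{Pr}\big[x\in Y,\ x\in Q(M,Y-x)\big].$$

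Exposed items contribute at most $n\bar\rho/\lambda$ to the sum. By Lemma 3, unexposed items contribute at most $K\sum_x\mathbf{Pr}[x\in Q(V)]\le Kk$. Thus

$$(1-o(1))k\le(1+o(1))(\bar\rho+k/\ell),$$

and $\bar\rho\ge(1-o(1))k$. Lemma 2 now gives

$$S\ln2\ge(1-o(1))\,k\int_{k\ell}^{n/\ell^2}\Big(\ln\frac n{\lambda\ell}-1\Big)\frac{d\lambda}\lambda=\big(\tfrac12-o(1)\big)k\ln^2n .\qquad\square$$

In this regime, the closing question of [6] has an exact answer. Their framework, with 1-sparse recovery and finely spaced levels, is within a factor $1+o(1)$ of every possible sampler.

### 3.2 Ranges without a hidden perturbation

If no perturbation is hidden, a few counters predict most of each answer, and samples are needed only to correct the prediction. The argument combines duality with the classical difference estimator of survey sampling. The resulting sketch uses free randomness, and we make no claim about its running time.

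**Lemma 7** (Counters corrected by samples) *Suppose that $\mathcal R$ has no β-hidden perturbation, where $0<\beta\le\frac12$. Then for every $0<\eta\le\frac12$, a linear sketch solves ε-counting for $\mathcal R$ in*

$$O\big(\beta^{-O(\log(1/\eta))}\log n+(1+\eta^2\epsilon^{-2})\log^2n\big)\ \text{ bits.}$$

*Proof* Let $W$ be the incidence matrix of $\mathcal R$. Let $\mathcal K$ be the convex hull of the rank-one sign matrices $uf^{\mathsf T}$ of the same shape. With entrywise norms, duality gives

$$\min_{B\in\beta^{-1}\mathcal K}\|W-B\|_\infty=\max_{\|\Psi\|_1\le1}\Big(\langle W,\Psi\rangle-\beta^{-1}\max_{f\in[-1,1]^n}\sum_R|\langle\Psi_R,f\rangle|\Big).$$

Suppose this value is at least 1/4. By homogeneity, a maximizer has $\|\Psi\|_1=1$. Choosing $R$ with probability $\|\Psi_R\|_1$ and setting $h=\Psi_R/\|\Psi_R\|_1$ then gives a β-hidden perturbation, a contradiction. Hence $\|W-B\|_\infty<\frac14$ for some $B\in\beta^{-1}\mathcal K$.

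Replace each entry $v$ of $B$ by the probability that most of $d$ coins of bias $\frac23v+\frac16$ land heads, where $d=O(\log(1/\eta))$ is odd. The new matrix $B'$ satisfies $\|W-B'\|_\infty\le\eta$. The set $\mathcal K$ contains the all-ones matrix and is closed under entrywise products. Therefore $B'\in\Gamma\mathcal K$, with $\Gamma=(4/\beta)^d$.

Write $B'=\Gamma\,\mathbf E[uf^{\mathsf T}]$, and let $\tilde B$ be the average of $\lceil\Gamma^2/\eta^2\rceil$ independent copies of $\Gamma uf^{\mathsf T}$. Each entry of $W-\tilde B$ has mean square at most $2\eta^2$. Store $f(L)$ for each copy, the count $|L|$, and $k$ samples $x_1,\dots,x_k$. Answer the query $R$ with

$$\sum_{x\in L}\tilde B_{R,x}+\frac{|L|}k\sum_{i=1}^k(W-\tilde B)_{R,x_i}.$$

The first term is determined by the counters. With ideal samples, the mean squared error is at most $2\eta^2|L|^2/k$. So $k=O(1+\eta^2\epsilon^{-2})$ suffices, by Chebyshev's inequality and Lemma 1. □

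**Theorem 3** *Let $\mathcal R_n$ be range spaces on $[n]$, with $n\to\infty$, and fix $\gamma>0$.*

1. *If $\beta(\mathcal R_n)<n^{-2\gamma}$, then ε-counting takes $\Theta(\epsilon^{-2}\log^2n)$ bits for all $n^{-\gamma}\le\epsilon\le1/256$.*
2. *If $\beta(\mathcal R_n)\ge n^{-o(1)}$, then ε-counting with $\epsilon=n^{-\gamma}$ takes $o(\epsilon^{-2}\log^2n)$ bits.*

*Proof* The first part follows from Theorem 1 and Lemma 1. For the second, apply Lemma 7 with $\beta=\beta(\mathcal R_n)/2$. For each fixed η the space is $n^{o(1)}+O(\eta^2\epsilon^{-2}\log^2n)$, and η can be taken arbitrarily small. □

## 4 Concluding remarks

Deletions remove the advantage that carefully chosen points have over random ones for halfplane counting. In the parameter range of Corollary 1, every accurate summary must expose, up to constant factors, as many items as $\ell_0$-sampling recovers, and at as many scales. Theorem 3 shows that generalized discrepancy decides whether the same is true of other range spaces.

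Our counting bounds concern constant failure probability. We have not shown that failure probability δ forces the further factor $\log(1/\delta)$ that sampling pays. Theorem 2 also leaves open the leading constant for a single sample of very small error. For both questions, it seems necessary to control the distribution of the number of exposed items, and not only its mean.
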